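# The computational complexity of exact marginal critical functions in heterogeneous multiple discrete testing

Claude

*Autonomous unpublished manuscript*

**Summary:** Applying the Benjamini–Hochberg (BH) procedure to randomized $p$-values removes the conservativeness of discrete tests. Its non-random summary is the conditional probability, given the data, that each hypothesis is rejected. We determine the worst-case cost of computing these exact marginal critical functions (MCFs). With the nominal level as part of the input, the problem is #P-hard, even for two-sided Binomial tests of probability $1/2$ and for balanced Fisher's Exact Tests. So is the non-randomized rule that makes the expected number of rejections, rounded down. For $m$ tests with $K$ distinct null distributions, $m^{K+O(1)}$ arithmetic operations suffice. Under the exponential time hypothesis, an exponent proportional to $K$ is necessary for general supports. The proofs rest on a new reduction for permanents of matrices whose rows are intervals. It also shows that counting permutations with interval restrictions is #P-complete, even for monotone intervals, which answers a question arising from permutation tests for doubly truncated data. The lower bounds do not apply to approximation with ordinary Monte Carlo accuracy.

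**Keywords:** Discrete $p$-value; Doubly truncated data; Marginal critical function; Multiple testing; Permanent; Randomized test.

## 1. Introduction

Sequencing experiments compare read counts at millions of sites. Coverage differs between sites, so the resulting exact tests have many different discrete null distributions. Randomized $p$-values make all these distributions uniform, and the BH procedure (Benjamini and Hochberg, 1995) then behaves as it does for continuous data (Habiger, 2015). Its conclusions, however, depend on a random seed.

The natural remedy is to average over the seed. Extending the fuzzy $p$-values of Geyer and Meeden (2005), Kulinskaya and Lewin (2009) proposed reporting the probability that each hypothesis is rejected. For heterogeneous supports, their exact calculation enumerates the allocations of the $p$-values to subintervals, and there can be exponentially many. Dai et al. (2019) turned the idea into a large-scale non-randomized method. They rank hypotheses by rejection probability and match the expected proportion of randomized rejections, but they first replace the random threshold by a fixed one. This leaves open whether such a replacement is necessary, or whether the randomization can be integrated out exactly and efficiently.

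Existing results do not decide this question. Distributions of order statistics are sums of permanents (Bapat and Beg, 1989), efficient recursions exist for a bounded number of populations (von Schroeder and Dickhaus, 2020), and general permanents are #P-hard (Valiant, 1979). But a randomized $p$-value is conditionally uniform on an interval, so the relevant matrices are special: the nonzero entries of each row are consecutive.

Diaconis et al. (2001) studied these permanents in connection with the permutation test of Efron and Petrosian (1999). They have a product formula for one-sided intervals and can be approximated by randomized algorithms (Jerrum et al., 2004). Exact counting is #P-complete in the larger class of chordal bipartite graphs (Okamoto et al., 2010). Its complexity for intervals, and for monotone intervals, was left open (see Dyer et al., 2017), and we know of no later resolution.

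In this paper, we settle both problems. The main idea is to add many copies of certain intervals, so that the count becomes a polynomial in a multiplicity $c$. At $c=-1$, this polynomial counts the perfect matchings of a prescribed graph. We then embed interval counts in the BH procedure, using only outcomes of the two tests simulated by Dai et al. (2019). A second use of the reduction shows that the number of distinct null distributions determines the exponent of the running time, up to a constant factor.

Section 2 defines the exact MCF and gives an algorithm for it. Section 3 states the main results, Section 4 applies them to truncated data, and Section 5 discusses their scope. The proofs of the theorems are in the Appendices.

## 2. Methods

Consider $m$ discrete tests. Let $p_i$ be the $i$th observed $p$-value and $p_i^-$ its predecessor in the null support, with $p_i^-=0$ if there is none. Given the data, the randomized $p$-values $\tilde P_i$ are independent and uniform on $(p_i^-,p_i]$. All probabilities concerning them are conditional on the data. The fixed-threshold MCF used by Dai et al. (2019) is $r_i(\lambda)=\Pr(\tilde P_i\le\lambda)$.

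For a nominal level $\alpha$, put $t_k=\alpha k/m$ and $N(t)=\#\{i:\tilde P_i\le t\}$. The randomized BH procedure makes
$$R=\max\{k\in\{0,\dots,m\}:N(t_k)\ge k\}$$
rejections, namely of the hypotheses with $\tilde P_i\le t_R$.

**DEFINITION 1** (Kulinskaya and Lewin, 2009)**:** The *exact MCF* of test $i$ is $\rho_i=\Pr(\tilde P_i\le t_R)$.

The expected number of rejections is $\mu=\mathbb E(R)=\sum_i\rho_i$. The exact counterpart of the method of Dai et al. (2019) rejects the $\lfloor\mu\rfloor$ hypotheses with the largest $\rho_i$, with any rule for ties. We call it the *exact MCF procedure*.

To compute the $\rho_i$, group the tests that have the same interval $(p^-,p]$. A group is *active* at $t$ if $p^-<t<p$. A *state* records, for each active group, the number $v$ of its randomized $p$-values that are at most $t$.

**Algorithm 1: Exact MCFs**

*Step 1:* Set $t=1$ and all $\rho_i=0$, and give the empty state mass one. Perform Steps 2–4 for $k=m,\dots,1$.

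*Step 2:* Sum out the counts of the groups with $p^-\ge t_k$.

*Step 3:* One at a time, replace the count $v$ of each group active at $t_k$ by a count with distribution
$$\mathrm{Bin}\Big(v,\ \frac{t_k-p^-}{\min(t,p)-p^-}\Big),$$
and update the masses accordingly. For a newly active group, $v$ is its size. Then set $t=t_k$.

*Step 4:* Remove every state with $\#\{i:p_i\le t\}+\sum v\ge k$. Add its mass to $\rho_i$ whenever $p_i\le t$. For $i$ in an active group, add its mass multiplied by $v/(\text{group size})$.

## 3. Theoretical Results

Hardness refers to polynomial-time Turing reductions. A polynomial-time algorithm for a #P-hard problem would count the solutions of every problem in NP, and would in particular give P = NP.

### 3.1 Hardness of the exact MCF

We consider two families of two-sided tests, each indexed by a sample size $s$.

* **Family 1:** the exact Binomial test of success probability $1/2$ with $s$ trials.
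* **Family 2:** Fisher's Exact Test for a $2\times2$ table whose four margins all equal $s$.

Both null distributions are symmetric and unimodal, so the usual definitions of a two-sided $p$-value agree.

**THEOREM 1:** *Fix either family, a nonempty open interval $\mathcal A\subset(0,1)$ and $\gamma>0$. Given $m$ test outcomes from the family and a rational level $\alpha\in\mathcal A$, each of the following tasks is #P-hard, even when all sample sizes are $O(m^2)$:*

*(a) computing $\rho_1$ with absolute error at most $2^{-m^\gamma}$;*

*(b) computing $\mu$ with absolute error at most $2^{-m^\gamma}$;*

*(c) computing $\lfloor\mu\rfloor$, and hence carrying out the exact MCF procedure.*

See Appendix A for the proof. Part (c) concerns a list of decisions and involves no numerical tolerance. It implies that no polynomial-time simulation returns that list with probability at least $2/3$ on every input, unless all #P problems have randomized polynomial-time algorithms.

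### 3.2 The cost of heterogeneity

The next theorem measures heterogeneity by the number $K$ of distinct null distributions. Even for small $K$, there may be $m$ different observed intervals. The exponential time hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$.

**THEOREM 2:** *Suppose that the $m$ tests have at most $K$ distinct null distributions, with arbitrary finite rational supports, and that $\alpha$ is part of the input.*

*(a) Algorithm 1 computes all $\rho_i$ using $O\{K(m+1)^{K+2}\}$ arithmetic operations on rationals of polynomial length.*

*(b) Under ETH, there is $\eta>0$ such that, for every sufficiently large fixed $K$, no algorithm computes $\rho_1$ in time $O(m^{\eta K})$. This holds even if each input number has $O(\log m)$ bits.*

See Appendix B for the proof. Part (a) is a standard type of recursion. Part (b) shows that its exponent is optimal up to a constant factor.

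### 3.3 Permanents with interval restrictions

An *interval matrix* is a square zero–one matrix whose $i$th row has its ones in columns $a_i,\dots,b_i$. Its permanent counts the permutations $\pi$ with $a_i\le\pi(i)\le b_i$ for all $i$. It is *monotone* if the rows can be ordered so that both $(a_i)$ and $(b_i)$ are nondecreasing.

**THEOREM 3:** *Computing the permanent of an interval matrix is #P-complete, even for monotone matrices.*

See Appendix C for the proof. In graph terminology, counting perfect matchings is #P-complete for bipartite permutation graphs, and therefore for biconvex and convex bipartite graphs.

### 3.4 Comparison to the fixed-threshold MCF

The following elementary bound shows what remains easy to compute. Let
$$\lambda(\beta)=\max\Big\{t\in[0,1]:\sum_i r_i(t)\ge mt/\beta\Big\}.$$
This is the threshold of Dai et al. (2019) at level $\beta$, with null proportion one and with their simulation average replaced by its expectation.

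**PROPOSITION 1:** *For $0<\varepsilon<1$, put $\lambda_\pm=\lambda\{(1\pm\varepsilon)\alpha\}$. For every data set and every $i$,*
$$r_i(\lambda_-)-e^{-\varepsilon^2m\lambda_-/(2\alpha)}\le\rho_i\le r_i(\lambda_+)+7\varepsilon^{-2}e^{-\varepsilon^2m\lambda_+/(6\alpha)}.$$

*Proof.* If $t_R<\lambda_-$, then $N(\lambda_-)<m\lambda_-/\alpha\le(1-\varepsilon)\mathbb EN(\lambda_-)$. The lower Chernoff bound gives the first inequality. If $t_k>\lambda_+$, then $\mathbb EN(t_k)<k/(1+\varepsilon)$, so the upper Chernoff bound gives $\Pr\{N(t_k)\ge k\}\le e^{-\varepsilon^2k/6}$. Summing over these $k$ bounds $\Pr(t_R>\lambda_+)$ and gives the second inequality. ∎

Thus fixed-threshold MCFs at two nearby levels nearly bracket the exact MCF when discoveries are numerous.

## 4. Applications

In a doubly truncated sample, a response $y_i$ is recorded only if it lies in a known window $[u_i,v_i]$. The permutation test of Efron and Petrosian (1999) uses the uniform distribution on the *admissible* permutations, those with $y_{\pi(i)}\in[u_i,v_i]$ for every $i$. Windows of a common length arise when cases are collected during a fixed calendar period.

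**COROLLARY 1:** *For doubly truncated samples, counting the admissible permutations is #P-complete, and computing the null probability $\Pr\{\pi(1)=1\}$ is #P-hard. Both statements hold even when the responses are distinct and all windows have the same length.*

See Appendix C for the proof. Under one-sided truncation, the count is a simple product. Unless every #P problem can be solved in polynomial time, no efficiently computable formula extends it to two-sided truncation.

## 5. Conclusion and Discussion

Randomization can be integrated out of the BH procedure in polynomial time when the number of null distributions is bounded. With unrestricted heterogeneity the task is #P-hard, already for standard tests on read counts. Assuming that #P-hard problems are intractable, a generally applicable MCF method must therefore approximate or change its target, as the method of Dai et al. (2019) does.

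These are worst-case results. Independent runs of the randomized procedure estimate all $\rho_i$ within $\varepsilon$, with high probability, after $O(\varepsilon^{-2}\log m)$ repetitions. Theorem 1 lets the level vary within an arbitrarily short interval, and Theorem 2(b) uses general supports. We leave open whether a deterministic algorithm can achieve error $\varepsilon$ on every input in time polynomial in the input length and $1/\varepsilon$.

## Appendix A: Proof of Theorem 1

### A.1 Interval counts

Let $J_1,\dots,J_L$ be intervals of $\{1,\dots,n\}$, with repetitions allowed and $L=cn$. Writing $[\,\cdot\,]$ for coefficient extraction, their *interval count* is
$$Z=[x_1^c\cdots x_n^c]\prod_{i=1}^L\sum_{v\in J_i}x_v. \tag{1}$$
It counts the ways to choose a point from each interval so that every point is chosen $c$ times. The *width* of the family is the largest number of distinct intervals sharing a point. The family is *monotone* if it has no members $[a,b]$ and $[a',b']$ with $a<a'$ and $b'<b$.

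A *word* is a product $O_1\cdots O_T$ of operators on polynomials in $y_1,\dots,y_W$. Each $O_t$ is either a derivative $\partial_i^a$ or multiplication by $(y_j-y_i)^a$, where $i<j$ and $a\ge1$. The *value* of the word is the constant term of $O_1\cdots O_T1$. Its *size* is $W$ plus the sum of the exponents. It is *local* if $j=i+1$ in every multiplication.

**LEMMA 1:** *The value of a word can be computed, in time polynomial in its size, from polynomially many interval counts of polynomial size and width at most $W+2$. For a local word, the interval families are monotone.*

*Proof.* Let $\Delta$ be the total degree of the multiplications. We may assume that the derivatives also have total order $\Delta$, since otherwise the value is zero.

*Step 1: the value is a coefficient.* Put $n=(T+1)W$, and identify $(t,i)$ with $tW+i$ for $0\le t\le T$ and $1\le i\le W$. Define
$$Y_v=x_1+\dots+x_v,\qquad z_v=Y_v-Y_{\max(v-W,0)},\qquad Y_0=0.$$
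The change of variables from $x$ to $z$ is triangular with unit diagonal, and $Y_{t,i}=z_{0,i}+\dots+z_{t,i}$.

Let $f$ be the product of the factors $(Y_{t,j}-Y_{t-1,i})^a$, one for each multiplication $O_t=(y_j-y_i)^a$. Set $d_{t,i}=a$ if $O_t=\partial_i^a$, and set all other $d_v=0$. We claim that
$$\text{value}=\Big(\prod_v d_v!\Big)\,[z^d]f. \tag{2}$$
To see this, extract the coefficients of the vectors $z_{t,\cdot}$ in the order $t=T,\dots,0$. For any polynomial $g$, extraction from $g(Y_{t-1,\cdot}+z_{t,\cdot})$ performs the required derivative, divided by its factorial. At a multiplication step it sets $z_{t,\cdot}=0$, so the new factor becomes $(Y_{t-1,j}-Y_{t-1,i})^a$. At $t=0$ it takes the constant term. This proves (2).

*Step 2: a polynomial family of counts.* For integers $c>\Delta$, let
$$Z(c)=[x_1^c\cdots x_n^c]\ f\prod_{v=1}^n z_v^{\,c-d_v}.$$
Each of the $cn$ linear factors is a sum of consecutive $x$'s, so $Z(c)$ is an interval count. A point lies in at most $W$ distinct intervals from the $z_v$ and at most two from $f$. For a local word, every interval has length $W$ or $W+1$, or is shorter and starts at 1. Such a family is monotone.

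Write $z_v=x_v(1+\xi_v)$, where $\xi_v$ is a sum of ratios $x_u/x_v$ with $u<v$. Give $x_v$ weight $-v$, and work with formal Laurent series having finitely many terms below each weight. Every term of $\xi_v$ has weight at least one. The binomial series therefore defines all integer powers of $z_v$, and
$$Z(c)=[x^0]\ f\,x^{-d}\prod_v\sum_{r\ge0}\binom{c-d_v}{r}\xi_v^{\,r}. \tag{3}$$
Every term of $fx^{-d}$ has weight at least $-n\Delta$. Only products of at most $n\Delta$ of the $\xi_v$ can contribute to (3). Hence $Z(c)$ is a polynomial in $c$ of degree at most $n\Delta$, and $n\Delta+1$ interval counts determine it.

*Step 3: evaluation at $c=-1$.* By (3),
$$Z(-1)=[x_1^{-1}\cdots x_n^{-1}]\ f\prod_v z_v^{-1-d_v}.$$
For any integers $e_1,\dots,e_n$,
$$[x_1^{-1}\cdots x_n^{-1}]\prod_v z_v^{e_v}=1\{e_1=\dots=e_n=-1\}. \tag{4}$$
Indeed, $x_n$ occurs only in $z_n$. The coefficient of $x_n^{-1}$ in $z_n^e=\sum_{r\ge0}\binom er x_n^{e-r}(z_n-x_n)^r$ is one for $e=-1$ and zero otherwise. Induction on $n$ proves (4).

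Expanding $f$ in monomials of $z$ now gives $Z(-1)=[z^d]f$, and (2) completes the proof. ∎

As a check, the word $\partial_1(y_2-y_1)$ has value $-1$, and the construction gives $Z(c)=c+c^2+c^3$. Identity (4) is a case of the classical change of variables for residues. Related iterated residues are used for flow polytopes by Baldoni and Vergne (2008).

Now let $G$ be a 3-regular bipartite graph with sides $U$ and $V$, and let $\mathrm{pm}(G)$ be its number of perfect matchings. Computing $\mathrm{pm}(G)$ is #P-complete (Dagum and Luby, 1992). The graph polynomial (see Alon and Tarsi, 1992) satisfies
$$\prod_{a\in U}\partial_a\prod_{b\in V}\partial_b^2\prod_{ab\in E(G)}(y_b-y_a)=(-2)^{|U|}\,\mathrm{pm}(G). \tag{5}$$
This is because a term survives exactly when the edges contributing $-y_a$ form a perfect matching. The left side is the value of a word. By Lemma 1, computing interval counts is #P-hard.

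### A.2 Embedding an interval count in the BH procedure

Take an instance of (1) and a rational $\alpha_0\in(0,1)$. Put $D=c+2$. Let $m\ge8nD$ be a multiple of 8, large enough that $\delta=\alpha_0/m$ satisfies $\alpha_0+\delta<1$. For $l=1,\dots,2n$, define
$$k_l=m/2+lD,\qquad A_l=k_l-l-c\lfloor l/2\rfloor,\qquad A_0=0.$$
The $A_l$ are increasing and $k_{2n}\le3m/4$. Use the following tests.

| Type | Number | Interval $(p^-,p]$ in units of $\delta$ |
|---|---|---|
| Main test for $J_i=[a,b]$ | one for each $i$ | $(k_{2a-1}-\frac12,\ k_{2b}+\frac12]$ |
| Probe $l$ | one for each $l$ | $(k_l-\frac12,\ k_l+\frac12]$ |
| Anchors of batch $l$ | $A_l-A_{l-1}$ | $(k_l-\frac23,\ k_l-\frac13]$ |

These are $k_{2n}$ tests in total. The other $m-k_{2n}$ tests are *fillers*, with $p^->\alpha_0+\delta$. Let test 1 be an anchor of the first batch.

**LEMMA 2:** *Perturb each tabulated endpoint by at most $\delta/10$. On the range $|\alpha-\alpha_0|\le\delta/10$, both $\mu$ and $\Pr(R=0)$ are polynomials in $\alpha$ of degree at most $L+2n$, and $\rho_1=1-\Pr(R=0)$. The coefficient of $\alpha^{L+2n}$ in $\Pr(R=0)$ is*
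$$Z\cdot\frac{(2D^{c-1})^n\prod_{l=1}^{2n}k_l}{\prod_{i\ \mathrm{main\ or\ probe}}\ m(p_i-p_i^-)}. \tag{6}$$

*Proof.* Call $(t_{k-1},t_k]$ cell $k$. Since $|t_k-k\delta|\le\delta/10$, no critical value crosses an endpoint as $\alpha$ varies. Anchors of batch $l$ always lie in cell $k_l$, and fillers lie above $t_m$. The cell probabilities of the remaining $L+2n$ tests are affine in $\alpha$. This proves the polynomial claims.

No test lies below cell $k_1$. Therefore $R>0$ implies $R\ge k_1$, and $\rho_1=\Pr(R>0)$.

Probe $l$ lies in cell $k_l$ with probability $u_l(\alpha)=(\alpha k_l/m-p^-)/(p-p^-)$, and otherwise in cell $k_l+1$. Among the counts $N(t_k)$, this choice affects only $N(t_{k_l})$.

Call an allocation $\sigma$ of the main tests to cells *safe* if $R=0$ when every probe takes its upper cell. If $M_l$ main tests lie at or below $t_{k_l}$, then in that situation
$$N(t_{k_l})=k_l-1+M_l-c\lfloor l/2\rfloor.$$
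Call $l$ *tight* if $M_l=c\lfloor l/2\rfloor$. For a safe allocation, $R=0$ exactly when every probe with a tight index takes its upper cell. For an unsafe allocation, $R>0$ always. Hence
$$\Pr(R=0)=\sum_{\sigma\ \mathrm{safe}}\Pr(\sigma)\prod_{l\ \mathrm{tight}}\{1-u_l(\alpha)\}. \tag{7}$$
Only allocations with all $2n$ indices tight contribute to the coefficient of $\alpha^{L+2n}$.

Let block $v$ consist of the $D$ cells $k_{2v-1}+1,\dots,k_{2v}$. All indices are tight exactly when each block contains $c$ main tests. Main test $i$ covers block $v$ if $v\in J_i$ and misses it otherwise. There are therefore $Z$ such assignments of the main tests to blocks.

Given one of these assignments, an allocation is safe exactly when, in every block and for every $j\le D$, fewer than $j$ main tests lie in the first $j$ cells. By the ballot theorem (Takács, 1967), a fraction $1-c/D$ of the $D^c$ placements of $c<D$ labelled points has this property. This gives $2D^{c-1}$ placements per block.

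Each resulting allocation has probability $\prod_{i\ \mathrm{main}}\alpha/\{m(p_i-p_i^-)\}$. Multiplying by the slopes of the $2n$ factors in (7) gives (6). ∎

### A.3 Realization by standard tests

**LEMMA 3:** *Fix either family and a compact set $\mathcal C\subset(0,1)$. There is a constant $C$ such that, for $a\in\mathcal C$ and $0<w<1/C$, some outcome with $s\le C/w^2$ satisfies*
$$|p^--a|\le Cw^2,\qquad|p-a-w|\le Cw^2.$$

*Proof.* In Family $g\in\{1,2\}$, the null mass at $x$ is proportional to $\binom sx^g$. Put $\tau^2=s/(4g)$ and $y=x-s/2$. By Stirling's formula, the mass is proportional to
$$e^{-y^2/(2\tau^2)}\{1+O(y^2/s^2+y^4/s^3)\}$$
for $|y|\le s^{2/3}$. The remaining mass is smaller than any power of $1/s$. For $x>s/2$ with $h=x+(1-s)/2=O(\sqrt s)$, the midpoint rule gives
$$p^-=2\{1-\Phi(h/\tau)\}+O(1/s),\qquad p=2[1-\Phi\{(h-1)/\tau\}]+O(1/s),$$
where $\Phi$ and $\phi$ denote the standard normal distribution and density functions.

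Let $z>0$ solve $2\{1-\Phi(z)\}=a$, and put $\tau_0=2\phi(z)/w$. Choose an integer $h$ nearest to $z\tau_0$, and an odd integer $s$ nearest to $4gh^2/z^2$. Then $x=h+(s-1)/2$ is an integer and $s\asymp w^{-2}$. Uniformly in $a\in\mathcal C$, we have $h/\tau=z+O(w^2)$ and $1/\tau=1/\tau_0+O(w^2)$. Substitution proves the lemma. ∎

### A.4 Completion of the proof

Fix a rational $\alpha_0\in\mathcal A$. The tabulated intervals have lengths between $\delta/3$ and $2nD\delta$. If $m$ exceeds a sufficiently large constant multiple of $n^2D^2$, Lemma 3 realizes all of them within $\delta/10$, with $s=O(m^2)$. It also supplies fillers. Suitable outcomes are found in polynomial time by enumeration. For large $m$, the range of levels in Lemma 2 lies in $\mathcal A$.

*(a)* Evaluate $\rho_1$ at $L+2n+1$ equally spaced levels spanning that range, and interpolate. By (6), this gives $Z$. Interpolation and division by the known factor in (6) magnify errors by at most $m^{O(L+n)}$. Take $m$ to be a sufficiently large polynomial in $L+n$, depending on $\gamma$. Errors of size $2^{-m^\gamma}$ then change the result by less than $1/2$, and rounding recovers $Z$.

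*(b)* Replace one anchor of the first batch by an outcome with $p<\delta/2$, obtained with $x=s=O(\log m)$. The counts $N(t_k)$ are unchanged for $k\ge k_1$ and equal one for $1\le k<k_1$. The new number of rejections is thus $R'=\max(R,1)$. Its mean satisfies $\mu'-\mu=\Pr(R=0)$, and the argument for (a) applies.

*(c)* Put $k_*=7m/8$. Replace $k_*-k_{2n}$ fillers by one probe and $k_*-k_{2n}-1$ anchors, placed as in the table with $k_*$ in place of $k_l$. Let $u(\alpha)$ be the probability that this probe takes its lower cell. In that event there are $k_*$ rejections, and otherwise there are $R$. The new mean $\mu_*$ therefore satisfies
$$k_*-\mu_*=(1-u)(k_*-\mu).$$
It is a polynomial in $\alpha$ of degree at most $L+2n+1$.

Both factors on the right are nonincreasing in $\alpha$. The second is at least $m/8$, and the first is affine and decreases by more than $1/8$ over the range. Hence $\mu_*$ is strictly increasing and rises by at least $m/64$. For large $m$, it crosses at least $L+2n+2$ integers.

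Since $0\le\mu_*\le m$ on a range of length $\delta/5$, Markov's inequality for polynomials bounds its derivative by $m^{O(1)}$. The crossing points are therefore separated by at least $m^{-O(1)}$. Bisection with an oracle for $\lfloor\mu_*\rfloor$ locates them to any polynomial number of bits. Interpolation then gives the coefficients of $\mu_*$ to any polynomial number of bits.

Repeat this with the modified instance from (b), obtaining $\mu_*'$. We have $\mu_*'-\mu_*=(1-u)\Pr(R=0)$. Its coefficient of $\alpha^{L+2n+1}$ is (6) multiplied by the known slope of $1-u$, and this determines $Z$. ∎

## Appendix B: Proof of Theorem 2

*(a)* Distinct intervals from one support are disjoint. At most $K$ groups are therefore active at a time, and there are at most $(m+1)^K$ states. Given the randomized $p$-values above $t$, the others are independent and uniform on their intervals truncated at $t$. Steps 2 and 3 are thus the correct transitions, and Step 4 removes exactly the event $\{R=k\}$. Exchangeability within a group justifies the fraction assigned to each member.

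Each of the $m$ rounds costs $O\{K(m+1)^{K+1}\}$ operations. Every mass is a sum of products of at most $m$ single-test probabilities, and these products have a common denominator of polynomial length.

*(b)* We first enlarge the supply of operators. For $i\ne j$, every polynomial has a unique expansion $\sum_e(y_i-y_j)^eg_e$ with each $g_e$ free of $y_i$. Let $\Pi_{ij}^e$ select the $e$th term, and define
$$B_{ij}(c)=\sum_{e\ge0}\binom{c+e}{e}\Pi_{ij}^e. \tag{8}$$
For positive integers $c$, this operator equals $\partial_i^c(y_i-y_j)^c/c!$, a known multiple of a word. It preserves homogeneous degree.

Suppose that a word contains operators (8) with at most two parameters, $c$ and $c'$. Its value is a polynomial in these parameters. The degree is at most the number of such operators times the total degree of the other multiplications. By interpolation, Lemma 1 computes this whole polynomial. In particular, we may use $B_{ij}(-1)=\Pi_{ij}^0$, which is the substitution $y_i:=y_j$.

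Reserve a variable $y_0$ that is never differentiated, so that it may be set to zero throughout. Reserve two scratch variables $u$ and $u'$. Let $M\ge2$ be even, and let $y$ and $y'$ be two further variables. Apply the following operations to a polynomial free of $u$ and $u'$:

1. multiply by $(u-u')^M$;
2. apply $B_{u0}(c')B_{u'0}(c')$;
3. substitute $u:=y$ and $u':=y'$.

For $e\ge1$, we have $\binom{c'+e}{e}=(c'+1)/e+O\{(c'+1)^2\}$. The net effect is therefore multiplication by
$$\frac{c'+1}{M}\,(y^M+y'^M)+O\{(c'+1)^2\}. \tag{9}$$
If this construction is used $h$ times, we take the coefficient of $(c'+1)^h$ in the value. Up to a known factor, we can thus multiply by binomials $y^M+y'^M$.

Introduce registers $y_1,\dots,y_q$ and two more variables, $y_*$ and $\zeta$. For a nonzero vector $v$ of $q$ even nonnegative integers, with sum $|v|$,
$$[\zeta^{|v|}]\ (\zeta^{|v|}+y_*^{|v|})\prod_{i:v_i>0}(\zeta^{v_i}+y_i^{v_i})=y^v+y_*^{|v|}.$$
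The extraction is a derivative followed by the substitution $\zeta:=y_0$, after which $\zeta$ can be reused. Given vectors $v^{(1)},v^{(2)},\dots$, we can consequently form $\prod_j(y^{v^{(j)}}+y_*^{|v^{(j)}|})$. Final derivatives extract the number of subcollections with any prescribed vector sum.

This uses $W=q+5$ variables, so Lemma 1 gives interval counts of width at most $q+7$. Apply Lemma 2 with $\alpha_0=1/2$, unperturbed endpoints and identical fillers. No point lies in more than $q+9$ distinct intervals. Greedy colouring splits the distinct intervals into $q+9$ classes of disjoint intervals. The endpoints of one class, together with 1, form a null support in which the two ends of each of its intervals are consecutive. Thus $K=q+9$ distributions suffice. All input numbers have $O(\log m)$ bits.

Finally, consider positive one-in-three satisfiability with $\ell$ clauses. Each clause lists three variables, exactly one of which must be true. Under ETH, this problem has no $O(2^{\varepsilon\ell})$ algorithm for some $\varepsilon>0$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Schaefer (1978).

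Split the clauses into $q$ groups of size at most $\lceil\ell/q\rceil$. Represent each variable by $q$ integers whose base-4 digits record its occurrences in these groups. No sum produces a carry. Satisfying assignments therefore correspond to subcollections whose sum has digit one for every clause. Double all vectors to make their entries even.

The reductions above have overhead, number of oracle calls and instance sizes at most $(\ell\,4^{\ell/q})^C$ for large $\ell$, where $C$ is an absolute constant. An $O(m^{\eta K})$ algorithm would solve the satisfiability problem in time
$$\mathrm{poly}(\ell)\,2^{2C\{1+\eta(q+9)\}\ell/q}.$$
For sufficiently small $\eta$ and all sufficiently large $q$, this contradicts ETH. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Membership in #P is clear. Repeating each column in (1) $c$ times gives an interval matrix with permanent $(c!)^nZ$, and it is monotone when the family is. By Lemma 1, it suffices to compute (5) using local words.

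*Step 1: adjacent swaps.* Temporarily allow swaps of adjacent variables. For each edge of $G$, bring its two variables together, multiply by their difference, and undo the swaps. Then apply the derivatives in (5). This uses polynomially many operations. Before each swap, every variable has degree at most three.

*Step 2: a swap is three rotations.* Let $\omega=e^{\mathrm i\pi/3}$, and define $Q_{ij}=\sum_e\omega^e\Pi_{ij}^e$. This is the substitution $y_i:=y_j+\omega(y_i-y_j)$. Since $1-\omega+\omega^2=0$, the three maps in $Q_{ij}Q_{ji}Q_{ij}$ act on the pair $(y_i,y_j)$ as
$$(0,1)\mapsto(1-\omega,1)\mapsto(1-\omega,0)\mapsto(1,0).$$
They are linear and fix $(1,1)$, so their product is the swap.

Replace every swap by these rotations, and let $H$ be the total number of rotations. During a swap, the total degree in $(y_i,y_j)$ is at most six. Truncating each $Q_{ij}$ to the terms with $e\le6$ therefore leaves the value unchanged.

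*Step 3: removing the rotations.* We use eigenvalue interpolation, as in Vadhan (2001). For $\nu=(\nu_1,\dots,\nu_6)$, consider all ways to replace each rotation by one of its projections $\Pi^0,\dots,\Pi^6$, with $\Pi^e$ used exactly $\nu_e$ times for $e\ge1$. Let $C_\nu$ be the sum of the resulting values. There are at most $(H+1)^6$ vectors $\nu$, and the required value is
$$\sum_\nu C_\nu\,\omega^{\sum_e e\nu_e}. \tag{10}$$

For an integer $r\ge0$, replace each rotation $Q_{ij}$ by $B_{ij}(-7)B_{ij}(64)^r$. As shown after (8), the new value can be computed from ordinary words by interpolation. These words are local because $|i-j|=1$.

The eigenvalue of $B_{ij}(-7)$ on the range of $\Pi^e_{ij}$ is $(-1)^e\binom6e$, which vanishes for $e>6$. With $\beta_e=\binom{64+e}{e}$, the new value is therefore
$$\sum_\nu C_\nu\prod_{e=1}^6\Big\{(-1)^e\binom6e\Big\}^{\nu_e}\Big(\prod_{e=1}^6\beta_e^{\nu_e}\Big)^{r}. \tag{11}$$

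The ratios $\beta_e/\beta_{e-1}$ for $e=1,\dots,6$ are
$$\frac{65}1,\quad\frac{66}2,\quad\frac{67}3,\quad\frac{68}4,\quad\frac{69}5,\quad\frac{70}6.$$
They contain the primes $13,11,67,17,23,7$, respectively, and each of these primes occurs in only one ratio. Hence $\beta_1,\dots,\beta_6$ are multiplicatively independent, and the bases $\prod_e\beta_e^{\nu_e}$ in (11) are distinct.

Evaluating (11) for $r=0,\dots,(H+1)^6-1$ gives a Vandermonde system of full column rank, with entries of polynomial length. It determines every $C_\nu$, and then (10) gives $\mathrm{pm}(G)$. ∎

*Proof of Corollary 1.* In the monotone families of Lemma 1, place $c$ distinct responses within $1/8$ of each integer $v\in\{1,\dots,n\}$. Represent an interval $[a,b]$ containing $W+1$ integers by the window $[a-\frac14,b+\frac14]$. Represent every other interval $[a,b]$ by $[b-W+\frac14,b+\frac34]$. Each window has length $W+\frac12$ and contains exactly the required responses.

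A matching algorithm decides whether the count is zero. If it is not, relabel the responses so that each lies in its own window. This gives a doubly truncated sample with $(c!)^nZ$ admissible permutations, which proves the first statement.

The probability $\Pr\{\pi(1)=1\}$ is the count with observation 1 deleted, divided by the original count. Deleting the observations one at a time expresses the reciprocal of the count as a product of such probabilities. This proves the second statement. ∎
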